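# Critical Poisoning Budgets for Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Data poisoning can make adversarial training appear to generalize. The poison plants a shortcut that survives the attack, so the adversarial risk and the robust generalization gap on the poisoned distribution both become small. In this paper, we determine how large the poisoning budget $\epsilon'$ must be, relative to the adversarial budget $\epsilon$, for this to be possible on every distribution over $\mathbb R^d$. For two classes, the $L_\infty$ norm and $\epsilon\le\epsilon'\le2\epsilon$, the worst-case adversarial risk left by the best poison is exactly
$$\frac{(2\epsilon-\epsilon')^d}{(\epsilon')^d+(2\epsilon-\epsilon')^d}.$$
The risk therefore collapses once $\epsilon'/\epsilon-1$ exceeds order $1/d$. For the $L_2$ norm the order is $1/\sqrt d$, and we find the constant within a factor $\sqrt{6/5}$. With $m$ classes, the $L_\infty$ threshold stays at $\epsilon$, while the $L_2$ threshold moves to $\epsilon\sqrt{2(m-1)/m}$. Up to $2/(n+1)$ for $n$ samples, the same worst-case risk equals the least poisoned generalization gap of interpolating learners.

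## 1 Introduction

Neural networks are vulnerable to small perturbations of their inputs. Adversarial training (Madry et al. 2018) is the standard remedy, but it often leaves a wide gap between robust training error and robust test error (Rice, Wong, and Kolter 2020). The width of this gap depends on the data distribution.

Wang, Liu, and Gao (2024) studied this dependence by poisoning the whole distribution, test data included. They introduced the *poisoned generalization gap* and observed that several attacks shrink it at $\epsilon'=2\epsilon$. Their explanation is that a poison can lower the adversarial population risk, which is a factor in their non-convex stability bounds.

This explanation raises a quantitative question: **how far can a poison of budget $\epsilon'$ lower that risk, and with it the gap, whatever the data are?** Suppose the labels are independent of the inputs. If $\epsilon'\le\epsilon$, the adversary can undo the poison, and nothing is gained. If $\epsilon'$ is large, the poison can write the label into each input. Between these cases the difficulty is that one classifier must read the label from all poisoned inputs, after an attack and without knowing the clean input.

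In this paper, we answer the question for the $L_\infty$ and $L_2$ norms. For two classes in $L_\infty$, we obtain an exact formula for every dimension and every pair of budgets. The optimal poison comes from a tiling of space by cubes of two sizes. In $L_2$, we show that the poison needs a much larger excess budget. The proof extracts a smooth function from an arbitrary classifier and transports measure along its gradient. We then transfer these results to the generalization gap and to noiseless data. Finally, for two classes in $L_2$, we show that stochastic gradient descent (SGD) on a fixed convex model learns the poisoned distribution at nearly the critical budget.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 evaluates them numerically. Complete proofs are in Appendix A.

## 2 Related Works

**Robust Generalization.** Xiao et al. (2022) bounded the robust generalization gap through uniform stability. Wang, Liu, and Gao (2024) gave data-dependent bounds, following Kuzborskij and Lampert (2018). Bhagoji, Cullina, and Mittal (2019) and Pydi and Jog (2020) characterized the least adversarial risk of a given distribution by optimal transport. We also optimize over the poison and then take the worst distribution.

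**Data Poisoning.** Unlearnable examples (Huang et al. 2021) act as shortcuts (Yu et al. 2022). Adversarial training defends against them when $\epsilon\ge\epsilon'$ (Tao et al. 2021). Fu et al. (2022) and Tao et al. (2022) designed poisons against adversarial training. The quantity we study is the worst-case value of the min-min-max objective of Fu et al., with the 0-1 loss and unrestricted classifiers. The closest result is by Zhu, Yu, and Gao (2024), who gave budgets sufficient to make a training set robustly linearly separable.

**Watermarking.** Writing a label into an input is a form of watermarking, and our constructions borrow three ideas from that field. These are randomly shifted quantizers with distortion compensation (Chen and Wornell 2001), coding over the coordinates that can be changed (Fridrich et al. 2005), and embedding along the gradient of a periodic detector (Furon 2007). We are not aware of matching bounds there for our setting, where both budgets are hard constraints and the attacker knows the decoder.

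**Geometry.** The Pythagorean tiling of the plane by squares of two sizes extends to all dimensions (Kolountzakis 1998; Führer 2022). We use its lattice and reprove the properties we need. Our lower bounds use the growth inequality for parallel sets of Kneser (1951), the simplex bound of Rankin (1955), and a version of Ilmanen's insertion lemma (see Fathi and Zavidovique 2010).

## 3 Preliminaries

### 3.1 Poisoned Generalization Gap

Fix a norm on $\mathbb R^d$, and let $\mathcal D$ be a distribution on $\mathbb R^d\times[m]$ with $m\ge2$. A *classifier* is any continuous map $f:\mathbb R^d\to\mathbb R^m$. Its adversarial loss is
$$h(f,(x,y))=\begin{cases}0&\text{if }f_y(x')>f_k(x')\text{ for all }k\ne y\text{ and all }\|x'-x\|\le\epsilon,\\1&\text{otherwise.}\end{cases}$$
We write $\mathcal R_{\mathcal D}(f)$ and $\mathcal R_S(f)$ for the mean of $h$ over $\mathcal D$ and over a sample $S$. For two classes we also use labels $y=\pm1$ and scores $yF(x)$.

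A *poison* is a Borel map $\mathcal P(x,y)=(\mathcal P_y(x),y)$ with $\|\mathcal P_y(x)-x\|\le\epsilon'$. It turns $\mathcal D$ into $\mathcal P_\#\mathcal D$. The signed poisoned generalization gap of an algorithm $\mathcal A$ is
$$\varepsilon_{\mathcal P}(\mathcal A,\mathcal D)=\mathbb E_{S\sim(\mathcal P_\#\mathcal D)^n,\,\mathcal A}\big[\mathcal R_{\mathcal P_\#\mathcal D}(\mathcal A(S))-\mathcal R_S(\mathcal A(S))\big].$$

### 3.2 Residual Risk

**Definition 1 (Residual Risk).** Let $\rho=\epsilon'/\epsilon>0$. The *residual risk* is
$$V(d,m,\rho)=\sup_{\mathcal D}v(\mathcal D),\qquad v(\mathcal D)=\inf_{\mathcal P,f}\mathcal R_{\mathcal P_\#\mathcal D}(f).$$
The *critical ratio* at level $\delta$ is $\rho^*(\delta)=\inf\{\rho:V(d,m,\rho)\le\delta\}$. A subscript $2$ or $\infty$ indicates the norm.

By scaling, $V$ depends on the budgets only through $\rho$, and it is non-increasing in $\rho$. **From now on we take $\epsilon=1$ and $\epsilon'=\rho$.** We call sets *separated* if any two points from different sets are more than $2$ apart.

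**Lemma 2.** For a classifier $f$, let $C_y=\{x:h(f,(x,y))=0\}$.

1. The sets $C_1,\dots,C_m$ are open and separated.
2. $\min_{\mathcal P}\mathcal R_{\mathcal P_\#\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[\operatorname{dist}(x,C_y)\ge\rho]$.
3. For any closed separated sets $K_1,\dots,K_m$, some classifier has $K_y\subseteq C_y$ for all $y$.

Our upper bounds construct a poison and a classifier from a random key $\xi$, independently of $\mathcal D$. If every fixed $(x,y)$ fails with probability at most $\delta$ over $\xi$, then averaging gives $V\le\delta$.

## 4 Theoretical Results

### 4.1 The $L_\infty$ Norm

**Theorem 3.** Let $1\le\rho\le2$ and $\kappa=((2-\rho)/\rho)^d$.

1. For every norm, $V(d,m,\rho)\ge\dfrac{(m-1)\kappa}{1+(m-1)\kappa}$.
2. For two classes in $L_\infty$, equality holds:
$$V_\infty(d,2,\rho)=\frac{(2-\rho)^d}{\rho^d+(2-\rho)^d}.$$
3. For every $m$, $V_\infty(d,m,\rho)\le(m-1)\big(1-\frac{\rho-1}2\big)^d$.

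**Proof sketch.** An input within distance $2-\rho$ of one set $C_y$ cannot be moved into any other. The $(2-\rho)$-neighborhood of a set has at least $\kappa$ times the volume of its $\rho$-neighborhood. So success for one label forces a proportional failure for the others. With two classes, nothing is lost in this argument if cubes of radius $\rho$ around either class, together with cubes of radius $2-\rho$ around the other, tile space. The Pythagorean tiling has this property.

**Corollary 4.** Let $0<\delta<1/2$. For two classes,
$$\rho^*_\infty(\delta)=1+\tanh\Big(\frac1{2d}\ln\frac{1-\delta}\delta\Big).$$
For $m$ classes, provided the right side is at most $1$,
$$\tanh\Big(\frac1{2d}\ln\frac{(m-1)(1-\delta)}\delta\Big)\le\rho^*_\infty(\delta)-1\le\frac2d\ln\frac{m-1}\delta.$$

This follows by writing $\kappa=\exp(-2d\operatorname{artanh}(\rho-1))$ and solving for $\rho$.

**Comparison.**

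- Tao et al. (2021) show that for $\epsilon'\le\epsilon$, the poisoned adversarial risk is at least the clean standard risk. Their result does not apply when $\epsilon'>\epsilon$.
- Zhu, Yu, and Gao (2024) make $n$ points of $[0,1]^d$ robustly separable with $\epsilon'-\epsilon=O(\sqrt{\log(nm)/d})$. Their classifier has the advantage of being linear.
- Corollary 4 shows that $\epsilon'-\epsilon=\Theta(\epsilon\log(m/\delta)/d)$ is necessary and sufficient for population risk $\delta\le1/4$, in the stated range. The excess is proportional to $\epsilon$ and decays like $1/d$, and the lower bound covers all classifiers.

### 4.2 The $L_2$ Norm

The volume bound of Theorem 3 is far from sharp in $L_2$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** For $\lambda>0$, let $V_d=V_2(d,2,1+\lambda/\sqrt d)$. Then
$$\Phi(-\lambda)\le\liminf_{d\to\infty}V_d\le\limsup_{d\to\infty}V_d\le\Phi\big(-\sqrt{5/6}\,\lambda\big).$$
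Hence, for fixed $\delta\in(0,1/2)$ and $z=\Phi^{-1}(1-\delta)$,
$$z-o(1)\le\sqrt d\,\big(\rho_2^*(\delta)-1\big)\le\sqrt{6/5}\,z+o(1).$$

**Proof sketch.** For the upper bound, the poison takes one normalized gradient step on a sum of $d$ periodic functions. For the lower bound, let $G$ be the set of inputs that can be poisoned successfully for both labels. Whatever the classifier, there is a function $F$ with $1$-Lipschitz gradient such that $|F|\le(1+o(1))\lambda/\sqrt d$ and $\|\nabla F\|=1+o(1)$ on $G$. The logarithm of the Jacobian of $x\mapsto x+t\nabla F(x)$ has second derivative at least $-(1+o(1))d$ for small $t$. This forces at least a Gaussian tail of mass to lie outside $G$.

**Multi-class Case.** With more classes the threshold itself moves. Let
$$r_m=\sqrt{2(m-1)/m}$$
be the circumradius of a regular simplex with $m$ vertices and side $2$.

**Theorem 6 (Multi-class Case).** Let $2\le m\le d+1$.

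1. For $0<s\le1$, $V_2(d,m,r_m+s)\le m\exp(-ds^2/10^4)$.
2. For $0<s\le1/(300m^2)$, $V_2(d,m,r_m+s)\ge\frac2{3m}\exp(-72m^4ds^2)$.
3. If $1\le k<m$ and $r_k<\rho\le r_{k+1}$, then $V_2(d,m,\rho)\to1-k/m$ as $d\to\infty$.

Thus $\rho_2^*(\delta)=r_m+\Theta(d^{-1/2})$ for fixed $m$ and fixed $\delta\le1/(2m)$. Below the threshold, the limiting residual risk falls in steps of $1/m$.

For two classes, the location of the threshold does not depend on the norm.

**Corollary 7.** For $\rho\le1$, $V(d,2,\rho)=1/2$ in every norm. For each $\rho>1$, $V(d,2,\rho)\to0$ as $d\to\infty$, uniformly over all norms on $\mathbb R^d$.

**Remark 8.** The classifiers built for Theorems 3(2) and 5 are pure shortcuts. A measure-preserving change of the key exchanges their two labels. Their clean accuracy, averaged over the key, is therefore at most $1/2$ on every distribution.

### 4.3 Consequences for Generalization

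By Lemma 2, a sample can be fitted with zero adversarial loss exactly when its classes are separated. Call an algorithm *interpolating* if it fits every such sample. This is an idealization of adversarial training run to zero robust training error.

**Theorem 9.** For every norm and every sample size $n$,
$$V(d,m,\rho)\le\sup_{\mathcal D}\ \inf_{\mathcal P}\ \inf_{\mathcal A\text{ interpolating}}\varepsilon_{\mathcal P}(\mathcal A,\mathcal D)\le V(d,m,\rho)+\frac2{n+1}.$$

The thresholds above are thus also thresholds for the gap. The algorithm may depend on the poison and the distribution, so below the threshold even a cooperating learner cannot close the gap.

Our lower bounds use random labels. For a model with finitely many parameter values, such as any network in finite precision, label noise is unnecessary.

**Proposition 10.** Let $\mathcal F$ be a finite set of classifiers, and let $\delta,R>0$. There is a distribution $\mathcal D$, uniform on $\lceil2\delta^{-2}\ln(2|\mathcal F|)\rceil$ labeled points at pairwise distances greater than $R$, such that
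$$\mathcal R_{\mathcal P_\#\mathcal D}(f)\ge V(d,m,\rho)-\delta\quad\text{for all }\mathcal P\text{ and all }f\in\mathcal F.$$

Slightly above the $L_2$ threshold, a fixed algorithm that does not know the key succeeds. Let $\omega=\sqrt d/(2\rho)$, and consider the linear model $\langle\theta,\psi(x)\rangle$ with
$$\psi(x)=d^{-1/2}(\cos\omega x_j,\sin\omega x_j)_{j\le d}\in\mathbb R^{2d}.$$

**Theorem 11.** Consider two classes in $L_2$, with $\rho=1+s$ and $0<s\le1$. Let $\mathcal A$ run one pass of SGD on the adversarial hinge loss
$$\max_{\|x'-x\|\le1}\big(1-y\langle\theta,\psi(x')\rangle\big)_+,$$
starting at $0$ with step size $32/(s\sqrt n)$, and return the average iterate. For every $\mathcal D$ there is a poison such that
$$\varepsilon_{\mathcal P}(\mathcal A,\mathcal D)\le\mathbb E\,\mathcal R_{\mathcal P_\#\mathcal D}(\mathcal A(S))\le\frac{32}{s\sqrt n}+\frac{66}s\,e^{-ds^2/2048}.$$

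An excess $s$ of order $\sqrt{(\log d)/d}$ makes the last term vanish. By Theorem 5, this excess is optimal up to the factor $\sqrt{\log d}$.

## 5 Numerical Values

The table evaluates our formulas at the CIFAR dimension $d=3072$ and at level $\delta=0.01$. No models were trained.

| Norm | Classes | Critical ratio $\epsilon'/\epsilon$ | Source |
|---|---|---|---|
| $L_\infty$ | 2 | $1.00075$ | Corollary 4 |
| $L_\infty$ | 10 | between $1.0011$ and $1.0045$ | Corollary 4 |
| $L_\infty$ | 100 | between $1.0014$ and $1.0060$ | Corollary 4 |
| $L_2$ | 2 | about $1.042$ to $1.046$ | Theorem 5, leading order |
| $L_2$ | 10 | at least $1.341$ | proof of Theorem 6(3) |

The ratio $2$ in the $L_\infty$ experiments of Wang, Liu, and Gao (2024) is far above what the existence of a robust shortcut requires.

## 6 Conclusion

We determined the budget at which poisoning can remove the adversarial risk and the robust generalization gap of every distribution. In high dimension and the $L_\infty$ norm, a poisoning budget barely above the adversarial budget suffices. In the $L_2$ norm the transition is wider, and its location depends on the number of classes.

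**Limitations and future works.** We have not determined the exact constant in Theorem 5, the dependence on $m$ of the transition width in Theorem 6, or the width for other $L_p$ norms. Our inputs are real vectors, so pixel clipping and rounding are not modeled. Theorem 11 concerns one convex model, and we make no claim that a deep network finds the optimal shortcuts.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

1. Openness follows from the continuity of $f$ and the compactness of the attack ball. If points of two different sets were at most $2$ apart, their midpoint would receive both labels.
2. Since $C_y$ is open, it meets the closed ball of radius $\rho$ about $x$ exactly when $\operatorname{dist}(x,C_y)<\rho$. In that case, send $x$ to the first point within distance $\rho$ in a fixed dense sequence of $C_y$. Otherwise leave $x$ unchanged. This map is Borel and optimal.
3. Take $f_y(x)=-\min\{\operatorname{dist}(x,K_y),2\}$. Let $x\in K_y$ and $k\ne y$. Since $K_k$ is closed, $\operatorname{dist}(x,K_k)>2$. Hence $f_y(x')\ge-1>f_k(x')$ whenever $\|x'-x\|\le1$. ∎

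### A.2 Proof of Theorem 3

Write $C^r=\{x:\operatorname{dist}(x,C)<r\}$. Let $\mu_L$ be the probability measure with density proportional to $e^{-d\|x\|/L}$. The next lemma is a weighted form of Kneser's inequality. The Voronoi argument is standard; for general norms see Morris, Murray, and Stinson (2026).

**Lemma 12.** For every set $C$ and $0<r\le R$,
$$\mu_L(C^r)\ge(r/R)^de^{-d(R-r)/L}\mu_L(C^R).$$

*Proof.* By taking increasing finite subsets of a countable dense subset, we may assume $C=\{c_1,\dots,c_N\}$. Let $W_i$ consist of the points whose nearest element of $C$ is $c_i$, with ties going to the lowest index. For $x\in W_i$, put $x'=c_i+(r/R)(x-c_i)$. The triangle inequality gives
$$\|x'-c_j\|-\|x'-c_i\|\ge\|x-c_j\|-\|x-c_i\|\quad\text{for all }j,$$
so $x'\in W_i$. Thus $x\mapsto x'$ maps $W_i\cap C^R$ into $W_i\cap C^r$. It multiplies volume by $(r/R)^d$ and moves these points by at most $R-r$. Summing over $i$ proves the lemma. ∎

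*Proof of part 1.* We may assume $\rho<2$. Let $x\sim\mu_L$, and let $y$ be independent and uniform. For any classifier and any $y$, the set $C_y^\rho$ and the sets $C_k^{2-\rho}$, $k\ne y$, are pairwise disjoint. With $\kappa_L=\kappa e^{-2d(\rho-1)/L}$, Lemma 12 gives
$$\mu_L(C_y^\rho)+\kappa_L\sum_{k\ne y}\mu_L(C_k^\rho)\le1.$$
Averaging over $y$ yields $\frac1m\sum_y\mu_L(C_y^\rho)\le1/(1+(m-1)\kappa_L)$. Apply Lemma 2(2) and let $L\to\infty$. ∎

*Proof of part 2.* Let $b=2\rho$ and $a>4-2\rho$. Extend each $k\in\mathbb R^d$ to a two-sided sequence by $k_{j+d}=-k_j$, and define
$$(Mk)_j=bk_j-ak_{j-1}.$$
The sequence $Mk$ obeys the same extension rule, so $\|Mk\|_\infty\ge(Mk)_j$ for every $j\in\mathbb Z$. The signed cyclic shift has characteristic polynomial $t^d+1$, so $\det M=a^d+b^d$. We need two facts.

- If $k\in\mathbb Z^d$ is nonzero, its extension takes both signs. Some $j$ then has $k_j\ge1$ and $k_{j-1}\le0$. Hence $\|Mk\|_\infty\ge b$.
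- If $k\in(\mathbb Z+\frac12)^d$, some $j$ has $k_j\ge\frac12$ and $k_{j-1}\le-\frac12$. Hence $\|Mk\|_\infty\ge(a+b)/2>2$.

Let $\xi$ be uniform on $M[0,1)^d$, and put
$$K_1=\xi+M\mathbb Z^d,\qquad K_2=\xi+M(\mathbb Z+\tfrac12)^d.$$
By the second fact these closed sets are separated, so Lemma 2(3) provides a classifier. By the first fact, the cubes of radius $\rho$ centered on $K_y$ have disjoint interiors. A fixed $x$ therefore lies within $\rho$ of $K_y$ with probability $b^d/(a^d+b^d)$, and in that case the poison moves it into $K_y$. Hence $V_\infty\le a^d/(a^d+b^d)$. Letting $a\downarrow4-2\rho$ matches part 1. ∎

*Proof of part 3.* The case $\rho=1$ is trivial. Otherwise fix $w\in(2,2\rho)$, and let $\xi$ be uniform on $[0,w)^d$. Give the grid point $\xi+wk$, $k\in\mathbb Z^d$, the label $\beta_0+\sum_j\beta_jk_j \bmod m$, where the $\beta_j$ are independent and uniform in $\mathbb Z_m$. The label classes are closed and separated.

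Fix $(x,y)$. In each coordinate, the nearest grid value is within $\rho$ of $x_j$. The second nearest is within $\rho$ with probability $p=2\rho/w-1$, independently over $j$. If this happens in $N$ coordinates, the poison can reach $2^N$ grid points. The indices of any two of them differ by $\pm1$ in some coordinate, so their labels are uniform and pairwise independent.

By Chebyshev's inequality, none of these points has label $y$ with probability at most $(m-1)2^{-N}$. Finally, $\mathbb E\,2^{-N}=(1-p/2)^d$. Let $w\downarrow2$. ∎

### A.3 Lower Bounds in Theorems 5 and 6

In Sections A.3 and A.4 the norm is Euclidean. If $c_1,\dots,c_k$ are pairwise at least $2$ apart, then for every $x$,
$$\sum_{y=1}^k\|x-c_y\|^2\ge\frac1k\sum_{y<y'}\|c_y-c_{y'}\|^2\ge kr_k^2.\tag{1}$$

Let $x\sim\mu=N(0,I_d)$, with an independent uniform label. Fix a classifier and $\rho>r_m$, and put
$$G=\bigcap_yC_y^\rho,\qquad\tau=\tfrac12(\rho^2-r_m^2).$$
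By Lemma 2(2), every poison leaves risk at least
$$(1-\mu(G))/m.\tag{2}$$
If $G$ is empty, this already gives the lower bounds of Theorems 5 and 6(2). So assume that $G$, and hence each $C_y$, is nonempty. We use two lemmas.

**Lemma 13.** There is a differentiable function $F$ whose gradient $g$ is $(m-1)$-Lipschitz and such that, on $G$,
$$-(m-1)\tau<F<\tau,\qquad\big|\|g\|-r_m\big|\le3m\sqrt\tau.$$

*Proof.* Let $e_y(x)=\frac12(\operatorname{dist}(x,C_y)^2-r_m^2)$. By (1), $\sum_ye_y\ge0$. On $G$, each $e_y<\tau$.

The function $\Psi(x)=e_1(x)+\frac{m-1}2\|x\|^2$ is bounded below and is an infimum of quadratics with Hessian $mI$. Its convex conjugate is therefore proper, closed and $1/m$-strongly convex. By the duality between strong convexity and smoothness, its convex envelope $\Psi^{**}$ has an $m$-Lipschitz gradient.

Each function $\frac12\|x\|^2-e_y(x)$ is a supremum of affine functions. The sum of these functions over $y\ge2$ is thus a convex minorant of $\Psi$, and so it lies below $\Psi^{**}$. Consequently $F=\Psi^{**}-\frac{m-1}2\|x\|^2$ satisfies
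$$-\sum_{y\ge2}e_y\le F\le e_1.$$
This gives the bounds on $F$ over $G$. Almost everywhere, the Hessian of $F$ has eigenvalues in $[-(m-1),1]$, so $g$ is $(m-1)$-Lipschitz.

Now fix $x\in G$, and let $c$ be a nearest point to $x$ in the closure of $C_1$. The function
$$\chi(x')=\tfrac12(\|x'-c\|^2-r_m^2)-F(x')$$
is nonnegative and has an $m$-Lipschitz gradient. Moreover $\chi(x)=e_1(x)-F(x)<m\tau$. Evaluating $\chi$ at $x-\nabla\chi(x)/m$ shows that $\|\nabla\chi(x)\|^2\le2m\chi(x)$. Therefore
$$\|g(x)-(x-c)\|\le m\sqrt{2\tau}.$$
Also $|e_1(x)|\le(m-1)\tau$, which gives $\big|\|x-c\|-r_m\big|\le\sqrt{2(m-1)\tau}$. The two errors add up to at most $3m\sqrt\tau$. ∎

Let $T_t(x)=x+tg(x)$. Since $g$ is $(m-1)$-Lipschitz,
$$\big|F(T_tx)-F(x)-t\|g(x)\|^2\big|\le\tfrac{m-1}2t^2\|g(x)\|^2.\tag{3}$$

**Lemma 14.** Let $0<t_0<1/(m-1)$ and
$$N=\frac{d(m-1)^2}{(1-(m-1)t_0)^2}+\sup_G\|g\|^2.$$
For every Borel set $E\subseteq G$ and every real $\beta$, the function $t\mapsto e^{Nt^2/2+\beta t}\mu(T_tE)$ is convex on $[-t_0,t_0]$.

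*Proof.* For these $t$, the map $T_t$ is bi-Lipschitz. Let $\sigma_i(x)$ be the eigenvalues of the Hessian of $F$, defined almost everywhere. A change of variables gives $\mu(T_tE)=\int_Ew_t\,d\mu$, where
$$w_t(x)=\exp\big(-t\langle x,g\rangle-\tfrac12t^2\|g\|^2\big)\prod_{i=1}^d(1+t\sigma_i).$$
On $G$,
$$\partial_t^2\ln w_t=-\|g\|^2-\sum_i\frac{\sigma_i^2}{(1+t\sigma_i)^2}\ge-N.$$
So $e^{Nt^2/2+\beta t}w_t(x)$ is log-convex in $t$, and hence convex. Integrate over $E$. ∎

*Proof of Theorem 6(2).* Here $\tau\le2s\le1/(150m^2)$, so Lemma 13 gives $\frac12\le\|g\|^2\le4$ on $G$. Take $t=t_0=3m\tau$. Then $(m-1)t\le\frac12$ and $N\le4dm^2$.

By (3), at each point of $G$ the map $T_t$ raises $F$ by at least $3t/8>m\tau$, and $T_{-t}$ lowers it by at least as much. The values of $F$ on $G$ lie in an interval of length $m\tau$. Hence $T_{-t}G$, $G$ and $T_tG$ are pairwise disjoint. Lemma 14 with $\beta=0$ gives
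$$1-\mu(G)\ge\mu(T_tG)+\mu(T_{-t}G)\ge2e^{-Nt^2/2}\mu(G).$$
It follows that $1-\mu(G)\ge\frac23e^{-Nt^2/2}$. Since $Nt^2/2\le72m^4ds^2$, the claim follows from (2). ∎

*Proof of the lower bound in Theorem 5.* Now $m=2$ and $\sqrt d\,\tau\to\lambda$. Put $Z=\sqrt d\,F$, and let $\varphi$ be the standard normal density. Fix $\ell>\lambda$ and positive integers $K,J$. Set $\eta=\ell/K$ and $\eta'=\eta(1+\eta)$. All $o(1)$ terms below refer to $d\to\infty$ and are uniform over classifiers.

For $-K\le i<K$ and $1\le j\le J$, define
$$u_i=(i+\tfrac12)\eta,\qquad G_i=G\cap\{i\eta\le Z<(i+1)\eta\},$$
$$b_j=\ell+j\eta',\qquad B_j^\pm=\{|Z\mp b_j|<\eta'/2\}.$$
For large $d$ we have $|Z|<\ell$ on $G$. The sets $G_i$ then partition $G$, and the sets $B_j^\pm$ are disjoint from one another and from $G$.

Fix $i$ and $j$. Put $t_\pm=(\pm b_j-u_i)/\sqrt d$ and $p_\pm=\frac12(1\pm u_i/b_j)$. The weights $p_\pm$ are positive, sum to one, and satisfy $p_+t_++p_-t_-=0$. By Lemma 13 and (3),
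$$Z(T_{t_\pm}x)=Z(x)\pm b_j-u_i+o(1)\quad\text{uniformly on }G.$$
Since $\eta'>\eta$, we get $T_{t_\pm}G_i\subseteq B_j^\pm$ for large $d$.

Apply Lemma 14 with $t_0=(b_J+\ell)/\sqrt d$ and $\beta=u_i\sqrt d$. Then $N=(1+o(1))d$, and
$$Nt_\pm^2/2+\beta t_\pm=(b_j^2-u_i^2)/2+o(1).$$
Convexity gives
$$\varphi(b_j)\mu(G_i)\le(1+o(1))\,\varphi(u_i)\big(p_+\mu(B_j^+)+p_-\mu(B_j^-)\big).$$
Sum over $i$ and $j$. Since $\sum_iu_i\varphi(u_i)=0$, we obtain
$$2\mu(G)\sum_j\varphi(b_j)\le(1+o(1))\,(1-\mu(G))\sum_i\varphi(u_i).$$
Together with (2), this shows that
$$\liminf_{d\to\infty}V_d\ge\frac{\eta\sum_j\varphi(b_j)}{2\eta\sum_j\varphi(b_j)+\eta\sum_i\varphi(u_i)}.$$
Let $J\to\infty$ and then $K\to\infty$. By convergence of Riemann sums, the numerator tends to $\Phi(-\ell)$ and the denominator tends to $1$. Finally, let $\ell\downarrow\lambda$. ∎

### A.4 Remaining Parts of Theorems 5 and 6

Define $q(u)=(1-u^2)/2$ on $[-1,1]$, and extend it by $q(u+2)=-q(u)$. Then $q'$ is $1$-Lipschitz and $2|q|+(q')^2=1$. For $U$ uniform on $[0,4)$,
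$$\mathbb E\,q(U)=0,\qquad\mathbb E\,q(U)^2=\tfrac2{15},\qquad\mathbb E\,q'(U)^2=\tfrac13.$$
For a scale $a>0$, write $U_j(x)=x_j/a+\xi_j$, where $\xi$ is uniform on $[0,4)^d$. For each fixed $x$, the $U_j(x)$ are independent and uniform modulo $4$.

**Lemma 15.** Let $F$ have a $1$-Lipschitz gradient. Let $y=\pm1$ and $g=\nabla F(x)$, and suppose $\|g\|\ge\rho$. Put $\tilde x=x+y\rho g/\|g\|$. Then for all $\|x'-\tilde x\|\le1$,
$$yF(x')\ge yF(x)+\frac{\rho^2-1}{2\rho}\|g\|.$$

*Proof.* Let $t=\rho/\|g\|\le1$. Then
$$yF(x')\ge yF(x)+y\langle g,x'-x\rangle-\frac{\|x'-x\|^2}{2t}=yF(x)+\frac{\rho^2-\|x'-\tilde x\|^2}{2t}.\qquad∎$$

*Proof of the upper bound in Theorem 5.* Fix $\gamma>1$. Let $a^2=3\gamma^2/d$ and $F(x)=a^2\sum_jq(U_j(x))$, whose gradient is $1$-Lipschitz. The poison sends $x$ to $\tilde x$ when $\|g\|\ge\rho$, and leaves it unchanged otherwise.

The joint law of $(yF(x),\|g\|)$ does not depend on $(x,y)$. By the law of large numbers, $\|g\|\to\gamma$ in probability. By the central limit theorem, $\sqrt d\,yF(x)/\|g\|$ converges in law to $N(0,6\gamma^2/5)$. Also $\sqrt d\,(\rho^2-1)/(2\rho)\to\lambda$. By Lemma 15, the failure probability is at most $\Phi(-\sqrt{5/6}\,\lambda/\gamma)+o(1)$. Let $\gamma\downarrow1$. ∎

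**Lemma 16.** Let $H_t=2q+t(q')^2$. For $t,t'\in[-1,1]$ and $u,u'\in\mathbb R$,
$$\big(u+tq'(u)-u'-t'q'(u')\big)^2\ge(t-t')\big(H_t(u)-H_{t'}(u')\big).$$

*Proof.* Regard the left side minus the right side as a locally Lipschitz function of $u$. It vanishes at $u=u'$. Almost everywhere, its derivative is
$$2\big(1+tq''(u)\big)\big(u+t'q'(u)-u'-t'q'(u')\big).$$
The first bracket is nonnegative. The second is non-decreasing in $u$ and vanishes at $u'$. So the minimum is attained at $u=u'$. ∎

*Proof of Theorem 6(1).* Let $k\ge d/2$ be the largest multiple of $m-1$ not exceeding $d$. The $m\times m$ matrix with entries $\cos(2\pi yj/m)+\sin(2\pi yj/m)$ has orthogonal rows of squared length $m$. Delete its all-ones column, repeat each other column $k/(m-1)$ times, and divide by $\sqrt2$. The resulting rows $t_y\in[-1,1]^k$ satisfy
$$\|t_y\|^2=k/2,\qquad\langle t_y-t_{y'},t_y\rangle=k/r_m^2\quad(y'\ne y).$$

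Let $\bar r=r_m+s/2$ and $a^2=6\bar r^2/k\le24/k$. Define $Q_y(x)$ by adding $at_{yj}q'(U_j(x))$ to $x_j$ for each $j\le k$. Put
$$B_y(x)=\|Q_y(x)-x\|^2,\qquad A_{yy'}(x)=a^2\sum_{j\le k}(t_{yj}-t_{y'j})H_{t_{yj}}(U_j(x)).$$
Summing Lemma 16 over the coordinates gives
$$\|Q_y(x)-Q_{y'}(x')\|^2\ge A_{yy'}(x)+A_{y'y}(x').\tag{4}$$

Call $(x,y)$ *good* if $B_y(x)\le\rho^2$ and $A_{yy'}(x)\ge2+s/3$ for all $y'\ne y$. Let $K_y$ be the closure of $\{Q_y(x):(x,y)\text{ good}\}$. By (4), these sets are separated. Use the classifier of Lemma 2(3), and let the poison apply $Q_y$ to good pairs only. Every good pair then has zero loss.

For fixed $(x,y)$,
$$\mathbb E\,B_y=\bar r^2\le\rho^2-s,\qquad\mathbb E\,A_{yy'}=2\bar r^2/r_m^2\ge2+\sqrt2\,s.$$
So if $(x,y)$ is not good, one of $m$ sums deviates from its mean by at least $s$ in a specified direction. Each sum has $k$ independent terms in $[-2a^2,2a^2]$. By Hoeffding's inequality, each deviation has probability at most
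$$\exp\big(-s^2/(8ka^4)\big)\le\exp(-ds^2/9216).$$
A union bound completes the proof. ∎

*Proof of Theorem 6(3).* Let $\mathcal D$ have a single input $x$ and a uniform label. If $\rho\le r_{k+1}$, then by (1) at most $k$ labels have $\operatorname{dist}(x,C_y)<\rho$. Hence $V_2\ge1-k/m$ in every dimension.

Conversely, for any $\mathcal D$, give up on all but the $k$ most likely labels. This costs at most $1-k/m$. The risk on the remaining labels is zero if $k=1$. If $k\ge2$ and $\rho>r_k$, it tends to zero uniformly in $\mathcal D$ by part 1. ∎

### A.5 Proof of Corollary 7

A constant classifier gives $V\le1/2$. Theorem 3(1) at $\rho=1$ and monotonicity give equality for $\rho\le1$.

Fix $\rho>1$ and $k$. We apply Dvoretzky's theorem (1961) to the dual norm. It shows that, for $d$ large in terms of $k$ and $\rho$ only, every norm on $\mathbb R^d$ with unit ball $B$ admits a linear map $Q$ onto $\mathbb R^k$ with
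$$Q(B)\subseteq B_2^k\subseteq\sqrt\rho\,Q(B),$$
where $B_2^k$ is the Euclidean unit ball.

Let $f$ be a classifier on Euclidean $\mathbb R^k$. By the first inclusion, $Q^{-1}(C_y(f))\subseteq C_y(f\circ Q)$. By the second, $\operatorname{dist}_2(Qx,C_y(f))<\sqrt\rho$ then implies $\operatorname{dist}(x,C_y(f\circ Q))<\rho$. Lemma 2(2) gives $V(d,2,\rho)\le V_2(k,2,\sqrt\rho)$. This tends to zero as $k\to\infty$ by Theorem 6(1). ∎

### A.6 Proofs of Theorem 9 and Proposition 10

**Lemma 17.** For every $\mathcal D_0$, integer $N$, and $R,\eta>0$, there is a distribution $\mathcal D$ with $v(\mathcal D)\ge v(\mathcal D_0)$ under which $N$ independent inputs are pairwise more than $R$ apart with probability at least $1-\eta$.

*Proof.* Add to the input an independent vector $\zeta$, uniform on $[0,L]^d$. Conditionally on $\zeta$, any poison and classifier have risk at least $v(\mathcal D_0)$, because $v$ is translation invariant. Two independent inputs are within distance $R$ with probability at most $\operatorname{vol}\{\|x\|\le R\}/L^d$. Take $L$ large. ∎

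*Proof of Theorem 9.* For the lower bound, apply Lemma 17 with $v(\mathcal D_0)\ge V-\eta$, $N=n$ and $R=2+2\rho$. With probability at least $1-\eta$, the classes of the sample remain separated under every poison. An interpolating algorithm thus has expected empirical risk at most $\eta$. Its population risk is always at least $V-\eta$. Let $\eta\to0$.

For the upper bound, fix $\mathcal D$, $\mathcal P$, $f$ and $\eta>0$. Say that two examples *conflict* if they have different labels and are at most $2$ apart. If the poisoned sample $(x_i,y_i)_{i\le n}$ contains a conflict, the algorithm returns $f$. Otherwise it applies Lemma 2(3) to the closed separated sets
$$K_y=\{x_i:y_i=y\}\cup\big\{x:\operatorname{dist}(x,\mathbb R^d\setminus C_y)\ge\eta,\ \|x-x_i\|\ge2+\eta\text{ whenever }y_i\ne y\big\}.$$
This algorithm is interpolating.

A test example with $x\in C_y$ and no conflict with the sample lies in $K_y$ for all small $\eta$. By bounded convergence, the expected population risk is at most $\mathcal R_{\mathcal P_\#\mathcal D}(f)+\Pr[E]+o(1)$ as $\eta\to0$. Here $E$ is the event that the sample has no conflict but the test example creates one.

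If $n+1$ examples contain a conflict, at most two of them have the property that deleting it removes all conflicts. By exchangeability, $\Pr[E]\le2/(n+1)$. The gap is at most the expected population risk, so taking the infimum over $\eta$, $\mathcal P$ and $f$ completes the proof. ∎

*Proof of Proposition 10.* Let $N=\lceil2\delta^{-2}\ln(2|\mathcal F|)\rceil$. Apply Lemma 17 with $v(\mathcal D_0)\ge V-\delta/2$ and $\eta=1/4$, and draw $N$ examples. For each $f$, the event $\operatorname{dist}(x,C_y(f))\ge\rho$ has probability at least $V-\delta/2$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ its empirical frequency is at least $V-\delta$ for all $f\in\mathcal F$. Some sample therefore has this property and pairwise distances greater than $R$. Take the uniform distribution on that sample and use Lemma 2(2). ∎

### A.7 Proof of Theorem 11

Let $\xi$ be uniform on $[0,2\pi)^d$, and put $F(x)=\omega^{-2}\sum_j\cos(\omega x_j+\xi_j)$. Its gradient is $1$-Lipschitz. Moreover $F=\langle\theta_\xi,\psi\rangle$ with $\|\theta_\xi\|=4\rho^2\le16$, and
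$$\|\nabla F(x)\|^2=\frac{4\rho^2}d\sum_j\sin^2(\omega x_j+\xi_j).$$
For fixed $(x,y)$, Hoeffding's inequality gives
$$\Pr\big[\|\nabla F(x)\|<\rho\big]\le e^{-d/8},\qquad\Pr\big[yF(x)<-s/2\big]\le e^{-ds^2/2048}.$$
Choose a key for which the union of these two events has $\mathcal D$-probability at most $2e^{-ds^2/2048}$. Outside this union, poison as in Lemma 15, and elsewhere leave $x$ unchanged. Outside the union, $yF\ge s/2$ on the whole attack ball around the poisoned input.

Let $\theta^*=2\theta_\xi/s$, so that $\|\theta^*\|\le B:=32/s$. Its adversarial hinge loss is zero outside the union. Since $\|\psi\|=1$, the loss is at most $33/s$ everywhere. The poisoned hinge risk of $\theta^*$ is therefore at most $(66/s)e^{-ds^2/2048}$.

The adversarial hinge loss is convex and $1$-Lipschitz in $\theta$. For such losses, one pass of averaged SGD from $0$ with step size $B/\sqrt n$ has expected risk at most $B/\sqrt n$ above that of any vector of norm at most $B$ (Shalev-Shwartz and Ben-David 2014, Theorem 14.8). The adversarial hinge loss dominates $h$, and the empirical risk is nonnegative. Both inequalities of the theorem follow. ∎
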